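# OPTIMAL ERROR EXPONENTS FOR NEARLY RATE-OPTIMAL ALLOCATIONS IN RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many ranking and selection procedures are designed to learn the static allocation that is optimal in the large deviations sense. For several standard output models, learning it exactly is known to rule out exponential decay of the error probability. We find the best error exponent available to procedures whose allocations retain a fraction $1-\varepsilon$ of the optimal static rate, for a fixed instance with three or more alternatives, distinct means, and small $\varepsilon$. For Bernoulli and Poisson outputs, the best exponent among label-invariant procedures is exactly $\kappa\varepsilon$, with $\kappa$ explicit. For normal outputs with unknown variances, it is asymptotic to $\frac{\varepsilon}{2}\log\frac1\varepsilon$. A third formula covers the gamma, inverse Gaussian and other exponential families under tail conditions. In each model, these values are attained by one procedure that knows the budget but not the instance.

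## 1 INTRODUCTION

In ranking and selection, a fixed number of simulation replications must be divided among finitely many alternatives, after which one alternative is declared to have the largest mean. Glynn and Juneja (2004) computed the exponential rate at which the error probability vanishes under fixed sampling proportions, and characterized the proportions that maximize this rate. These depend on the unknown distributions, so much later work has sought to learn them, or approximations to them, while sampling (Chen and Lee 2010; Shin et al. 2018). The BOLD algorithm of Chen and Ryzhov (2019, 2023) provably learns them for a wide range of distributions.

Chen and Ryzhov (2019, Section 4) caution that a procedure may learn the optimal allocation without inheriting its error rate. Wu and Zhou (2018) had shown this for several budget allocation algorithms. Li and Wan (2026) recently proved that it can be unavoidable. With three or more alternatives and Bernoulli, Poisson, exponential, or unknown-variance normal outputs, every consistent procedure that learns the optimal allocation has error exponent zero. They classify the exponential families in which this happens, and show that reserving part of the budget for equal allocation restores exponential decay. There is therefore a tradeoff between the quality of the allocation and the reliability of the selection. To our knowledge, the optimal tradeoff has not been determined in any of these models.

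It is not obvious that an optimal tradeoff exists. Qin (2022) asked whether one fixed-budget procedure can be optimal at every instance within a broad class. The answer is negative for classes containing all static allocations (Degenne 2023; Goldberger 2026), and positive for stable procedures with two Bernoulli alternatives (Wang et al. 2024). A change of measure bounds the exponent of any procedure from above (Kaufmann et al. 2016), but attaining this bound is difficult (Komiyama et al. 2022). The tracking method of Komiyama et al. (2025) attains it up to a constant factor.

We show that an instance-by-instance optimum does emerge near the optimal allocation. Call a consistent procedure *$\varepsilon$-efficient* if its allocation asymptotically achieves a fraction $1-\varepsilon$ of the optimal static rate at every configuration. For a fixed instance with $M\ge3$ distinct means, the best exponent of such a procedure is as follows.

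| Outputs | Best exponent | Sense |
|---|---|---|
| Bernoulli, Poisson | $\kappa\varepsilon$, with $\kappa$ given by (9) | exact for small $\varepsilon$, among label-invariant procedures |
| Normal, unknown variances | $\frac12\varepsilon\log(1/\varepsilon)$ | asymptotic as $\varepsilon\to0$ |
| Gamma, known shape $k$ | $k\varepsilon\log(1/\varepsilon)$ | asymptotic as $\varepsilon\to0$ |
| Inverse Gaussian, known shape $\phi$ | $\sqrt{2\phi A\varepsilon}$, with $A$ given by (10) | asymptotic as $\varepsilon\to0$ |

These values are attained by a procedure that we call reserve tracking. In the normal and gamma models, mixing with equal allocation achieves asymptotically at most $1/M$ of the optimum. We also prove a finite-budget error bound for BOLD itself, in exponential families that have no endpoint atoms and satisfy an upper tail condition. In those families, BOLD converges exponentially whenever any procedure that learns the optimal allocation does.

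## 2 PROBLEM BACKGROUND

There are $M\ge3$ alternatives, which produce independent streams of i.i.d. outputs. A *configuration* $G=(G_1,\dots,G_M)$ is a vector of distributions from a known model, with means $\theta_x$ and a unique best alternative $\ell$, called the *leader*. Let $I_x$ be the Cramér rate function of $G_x$. For an allocation $\alpha$, define

$$\Gamma_x(\alpha;G)=\min_{u\in[\theta_x,\theta_\ell]}\{\alpha_\ell I_\ell(u)+\alpha_xI_x(u)\},\qquad \Gamma(\alpha;G)=\min_{x\ne\ell}\Gamma_x(\alpha;G).\tag{1}$$

Enlarging the range of $u$ does not change the minimum. Let $u_x$ be the minimizer and put $h_x=I_\ell(u_x)/I_x(u_x)$. Let $\Gamma^*(G)$ be the maximum of $\Gamma$ over the simplex. By Glynn and Juneja (2004), a maximizer $\alpha^*(G)$ is positive and satisfies the total and individual balance conditions

$$\sum_{x\neq\ell}h_x=1,\qquad \Gamma_x(\alpha^*;G)=\Gamma^*(G)\quad\text{for all }x\ne\ell.\tag{2}$$

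In the models below, $h_x$ and $\Gamma_x/\alpha_\ell$ are strictly increasing in $\alpha_x/\alpha_\ell$. Hence $\alpha^*(G)$ is unique, and so it is continuous in the parameters. Since rate functions increase away from the mean, any $v\in[\theta_x,\theta_\ell]$ gives

$$\min\{\alpha_\ell I_\ell(v),\alpha_xI_x(v)\}\le\Gamma_x\le\min\{\alpha_\ell I_\ell(\theta_x),\alpha_xI_x(\theta_\ell)\}.\tag{3}$$

We consider two kinds of model. In the *normal model*, $G_x=\mathcal N(\theta_x,\sigma_x^2)$ with both parameters unknown. Here $I_x(u)=(u-\theta_x)^2/(2\sigma_x^2)$, total balance reads $(\alpha_\ell/\sigma_\ell)^2=\sum_{x\ne\ell}(\alpha_x/\sigma_x)^2$, and

$$\mathrm{KL}\big(\mathcal N(\theta,\sigma^2),\mathcal N(\mu,\lambda^2)\big)=\frac{(\theta-\mu)^2}{2\lambda^2}+\frac12\Big(\frac{\sigma^2}{\lambda^2}-1-\log\frac{\sigma^2}{\lambda^2}\Big).\tag{4}$$

A *one-parameter model* consists of the exponential tilts of a nondegenerate distribution with cumulant function $\Psi$. Let $T$ be the interior of the domain of $\Psi$, and $(a,b)$ the interior of the convex hull of the support. We assume that $0\in T$ and that $\Psi'$ maps $T$ onto $(a,b)$, and write $\eta=(\Psi')^{-1}$. The member with mean $\theta$ has rate function

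$$I(u;\theta)=\int_\theta^u(\eta(v)-\eta(\theta))\,dv=\int_{\eta(u)}^{\eta(\theta)}(\eta(\theta)-t)\Psi''(t)\,dt.\tag{5}$$

This is also the KL divergence of the member with mean $u$ from the member with mean $\theta$. As $u\downarrow a$, it increases to $I(a;\theta)=-\log P_\theta(W=a)$, which is finite exactly when $a$ is an atom. The same holds at $b$. If an endpoint is finite, then $|\eta|\to\infty$ there.

A procedure receives a budget $n$, samples adaptively, and selects an alternative. Let $N^n$ be its vector of final sample sizes.

**Definition 1** A procedure is *$\varepsilon$-efficient* if, at every configuration $G$ and for every $\delta>0$, the probability that it selects the leader and satisfies $\Gamma(N^n/n;G)\ge(1-\varepsilon)\Gamma^*(G)-\delta$ tends to one. It is *label-invariant* if permuting the alternatives permutes the law of its decisions in the same way.

Any procedure becomes label-invariant if the labels are shuffled before it starts.

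From now on, the true instance $F$ has means $\mu_1>\dots>\mu_M$. If $P_n$ is the error probability at $F$, the exponents $\overline E$ and $\underline E$ are the upper and lower limits of $-\frac1n\log P_n$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $\varepsilon$.

## 3 RESERVE TRACKING

The optimal allocation gives almost nothing to an alternative that looks nearly deterministic. A short run of misleading outputs can therefore go unchallenged. This is the mechanism identified by Wu and Zhou (2018) and Li and Wan (2026). Reserve tracking (RT) directs a fraction $\varepsilon$ of the budget to such alternatives, and fills small quotas before large ones.

For $\varepsilon\in(0,1)$ and a configuration $G$, put $p=(1-\varepsilon)\alpha^*(G)$. In the normal model, the target allocation is

$$\beta_x(G)=p_x+\varepsilon w_x,\qquad w_x=\sigma_x^{-2}\Big/\sum_y\sigma_y^{-2}.\tag{6}$$

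In a one-parameter model, a leader with a small share has first claim on the reserve. The remainder is distributed by water-filling:

$$q_\ell=p_\ell+\min\{\varepsilon,(2\varepsilon-p_\ell)^+\},\qquad q_x=p_x\ \ (x\ne\ell),\qquad \beta_x(G)=\max\{q_x,H\},\tag{7}$$

where $H\ge\min_xq_x$ is chosen so that $\sum_x\beta_x=1$. Both targets are continuous in $G$.

The estimate $\hat G$ uses sample means and, in the normal model, unbiased sample variances. It fails to be a configuration if the largest sample mean is tied or a sample mean equals $a$ or $b$. In those cases we set $\beta_x(\hat G)=1/M$. Figure 1 states the procedure, with all ties broken uniformly at random.

> **Step 0:** Let $m=\lceil\sqrt n\rceil$. Take $m$ samples from each alternative.
>
> **Step 1:** Compute $\beta=\beta(\hat G)$. Among the alternatives whose current sample sizes satisfy $N_x<n\beta_x$, let $z$ have the smallest sample size.
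>
> **Step 2:** If $N_z\ge n/M-m$, record the alternative with the largest sample mean.
>
> **Step 3:** Take $m$ samples from $z$, or the remaining budget if that is smaller. If any budget remains, return to Step 1.
>
> **Step 4:** Select the most recently recorded alternative.

Figure 1: The RT procedure.

Step 1 always has a candidate, because $\sum_xN_x<n$. Some alternative finishes with at least $n/M$ samples, so for large $n$ a record is made before its last block. Unlike BOLD, RT needs to know $n$, and it solves the static problem up to $m$ times.

**Proposition 1** RT is label-invariant and $\varepsilon$-efficient. Its exponent satisfies

$$\underline E\ge\inf_GL_\varepsilon(G),\qquad L_\varepsilon(G)=\sum_x\min\{\beta_x(G),1/M\}\,\mathrm{KL}(G_x,F_x),\tag{8}$$

where $G$ ranges over the possible estimates with $\theta_1\le\max_{x\ne1}\theta_x$.

*Proof.* Label invariance holds by construction. Suppose the outputs come from a configuration $G$. By the strong law, $\hat G\to G$ uniformly over the iterations as $n\to\infty$, so the selection is eventually correct. Step 1 gives $N_x^n\le n(\beta_x(G)+o(1))+m$ for all $x$. The sample sizes sum to $n$, so $N^n/n\to\beta(G)$. Since $\beta\ge(1-\varepsilon)\alpha^*$ and $\Gamma$ is monotone and homogeneous, RT is $\varepsilon$-efficient.

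Now let the outputs come from $F$. Let $\hat G_{x,j}$ be the estimate from the first $j\ge2$ outputs of $x$, and put $Y_{x,j}=(j-1)\mathrm{KL}(\hat G_{x,j},F_x)$. In a one-parameter model, Chernoff's bound gives $P(Y_{x,j}\ge y)\le2e^{-y}$. In the normal model, (4) splits $Y_{x,j}$ into two independent terms, each with this tail bound. In both cases, $\mathbb Ee^{\gamma Y_{x,j}}\le4/(1-\gamma)^2$ for $0<\gamma<1$.

Whenever a record is made, each $x$ has either met its quota or has at least as many samples as $z$. Thus $N_x\ge\min\{n\beta_x(\hat G),n/M-m\}$. As also $N_x\ge m$, a wrong record implies

$$\sum_xY_{x,N_x}\ge(1-1/m)(1-Mm/n)\,n\inf_GL_\varepsilon(G).$$

For a fixed vector of sample sizes, the summands are independent. Apply Markov's inequality to $\exp(\gamma\sum_xY_{x,j_x})$ and sum over the at most $n^M$ such vectors. Letting $n\to\infty$ and then $\gamma\uparrow1$ proves (8). ∎

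Without the truncation at $1/M$, (8) would be the change-of-measure upper bound for the target $\beta$. We will see that the most likely errors involve only alternatives with small shares, so the truncation costs nothing to first order.

## 4 THEORETICAL ANALYSIS

### 4.1 Main Results

Throughout, $F$ is fixed. Write $E_{\rm RT}(\varepsilon)$ for the value of $\underline E$ under RT. Write $E^*(\varepsilon)$ for the supremum of $\overline E$ over all $\varepsilon$-efficient procedures, including those designed with knowledge of $F$.

**Theorem 1** Consider a one-parameter model in which $a$ or $b$ is an atom, and let

$$\kappa=\min\Big\{I(b;\mu_2),\ \min_{S\ni1,\ |S|\le M-1}\ \frac1{|S|}\sum_{x\in S}I(a;\mu_x)\Big\}.\tag{9}$$

(i) Every label-invariant $\varepsilon$-efficient procedure has $\overline E\le\kappa\varepsilon$.

(ii) $E_{\rm RT}(\varepsilon)\sim\kappa\varepsilon$ as $\varepsilon\to0$.

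(iii) Suppose that every endpoint atom is an isolated point of the support. Then there is $\varepsilon_0(F)>0$ such that, for $0<\varepsilon\le\varepsilon_0(F)$, RT satisfies $-\frac1n\log P_n\to\kappa\varepsilon$.

Part (iii) covers the Bernoulli, binomial, Poisson and negative binomial models.

For models without endpoint atoms we use a condition on the upper tail. It holds automatically if $T$ is bounded above, as for gamma and inverse Gaussian outputs.

**Assumption 1** There are $c>0$ and $t_0\ge1$ such that $\Psi''(t)\ge c/t^2$ for all $t\in T$ with $t\ge t_0$.

For $S\ni1$ with $|S|\le M-2$, delete the alternatives in $S$ from $F$. Let $\Gamma_S$ be the optimal static rate of the remaining problem, $\ell(S)$ its leader, and $\alpha_S$ the optimal share of that leader. Put $r(u)=(u-a)/(\mu_1-a)$, or $r\equiv1$ if $a=-\infty$, and define

$$A_S=\max_{\mu_M\le u\le\mu_{\ell(S)}}\frac{\Gamma_S-\alpha_SI(u;\mu_{\ell(S)})}{r(u)},\qquad A=\min_S|S|A_S>0,\tag{10}$$

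$$\rho(\varepsilon)=\inf_{a<\theta\le\mu_2}\Big(\varepsilon+\frac{A}{I(\mu_1;\theta)}\Big)I(\theta;\mu_1).\tag{11}$$

**Theorem 2** Consider a one-parameter model with no endpoint atoms that satisfies Assumption 1. Suppose that $\rho(0)=0$, which always holds if $a$ is finite. Then $E_{\rm RT}(\varepsilon)\sim E^*(\varepsilon)\sim\rho(\varepsilon)$ as $\varepsilon\to0$.

For gamma outputs with shape $k$, we have $I(\mu_1;\theta)\sim k\mu_1/\theta$ and $I(\theta;\mu_1)\sim k\log(1/\theta)$ as $\theta\to0$. This gives $\rho(\varepsilon)\sim k\varepsilon\log(1/\varepsilon)$. For inverse Gaussian outputs with shape $\phi$, the two quantities are asymptotic to $\phi\mu_1/(2\theta^2)$ and $\phi/(2\theta)$, and $\rho(\varepsilon)\sim\sqrt{2\phi A\varepsilon/\mu_1}$. The table in Section 1 states this value in units for which $\mu_1=1$.

**Theorem 3** In the normal model, $E_{\rm RT}(\varepsilon)\sim E^*(\varepsilon)\sim\frac12\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.

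The leading term in Theorem 3 does not depend on the means, the variances, or the number of alternatives.

### 4.2 Estimates for One-Parameter Models

For $v,v'$ in a compact subset of $(a,b)$, (5) gives

$$I(\theta;v)-I(\theta;v')=O(1+|\theta|),\qquad I(v;\theta)-I(v';\theta)=(v'-v)\eta(\theta)+O(1).\tag{12}$$

By convexity, $I(\theta;v)$ grows at least linearly in $|\theta|$, and $I(v;\theta)$ at least linearly in $|\eta(\theta)|$. Therefore

$$1+I(\theta;v)\le C(1+I(\theta;v')),\qquad1+I(v;\theta)\le C(1+I(v';\theta)).\tag{13}$$

Suppose that $\eta(\theta)\to-\infty$ as $\theta\downarrow a$. After division by $|\eta(\theta)|$, the first integrand in (5) tends boundedly to one. With (12), this yields

$$\frac{I(u;\theta)}{|\eta(\theta)|}\to u-a,\qquad\frac{I(u;\theta)}{I(\mu_1;\theta)}\to r(u),\tag{14}$$

the second limit being uniform for $u$ in compact sets.

If $a$ is an atom at distance $d>0$ from the rest of the support, then $\theta-a\le Ce^{-d|\eta(\theta)|}$ near $a$. Hence $|\eta(\theta)|\le C\log\frac1{\theta-a}$, and

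$$I(a;\mu)-I(\theta;\mu)=\int_a^\theta(\eta(\mu)-\eta(v))\,dv=o\big(1/|\eta(\theta)|\big).\tag{15}$$

The symmetric statement holds at an isolated atom $b$.

Fix a compact interval $K\subset(a,b)$ with every $\mu_x$ in its interior. Fix $\delta>0$, smaller than all gaps between the $\mu_x$, such that the closed $\delta$-neighborhood $K'$ of $K$ lies in $(a,b)$.

**Lemma 1** Let $\theta_x<\theta_\ell$ lie in $(a,b)$, and let $\alpha_x,\alpha_\ell$ be any positive weights.

(i) If $\theta_x,\theta_\ell\in K'$, then $c(\alpha_x/\alpha_\ell)^2\le h_x\le C(\alpha_x/\alpha_\ell)^2$.

(ii) If $\theta_\ell\in K$, $\theta_x\le\theta_\ell-\delta$ and $h_x\ge1/M$, then $\Gamma_x\ge c\alpha_\ell$.

(iii) If $\theta_x\in K$ and $h_x\le1$, then $\alpha_x\le C\alpha_\ell(1+|\eta(\theta_\ell)|)$. Under Assumption 1, also $\alpha_x\le C\alpha_\ell(1+I(\theta_\ell;\theta_x))$.

*Proof.* The minimizer $u=u_x$ satisfies

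$$\alpha_\ell(\eta(\theta_\ell)-\eta(u))=\alpha_x(\eta(u)-\eta(\theta_x)).\tag{16}$$

On $K'$, $\eta'$ is bounded above and away from zero, so $I(u;\theta)$ is comparable to $(u-\theta)^2$. With (16), this proves (i).

For (ii), if $u\le\theta_\ell-\delta/2$, then $I(u;\theta_\ell)\ge c$. Otherwise $I(u;\theta_x)\ge c$, and so $I(u;\theta_\ell)\ge c/M$. In both cases $\Gamma_x\ge\alpha_\ell I(u;\theta_\ell)\ge c\alpha_\ell$.

For (iii), part (i) lets us assume $\theta_\ell>\theta_x+\delta$. If $u\le\theta_x+\delta/2$, then $I(u;\theta_x)\ge I(u;\theta_\ell)\ge c$. Hence $u-\theta_x\ge c$ in every case, and $\eta(u)-\eta(\theta_x)\ge c(1+|\eta(u)|)$. By (16),

$$\frac{\alpha_x}{\alpha_\ell}\le C\,\frac{1+|\eta(\theta_\ell)|}{1+|\eta(u)|},$$

which proves the first claim. For the second, put $\xi=\max\{\eta(u),t_0\}$. If $\eta(\theta_\ell)\le4\xi$, the ratio above is bounded. Otherwise, (5) gives

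$$I(\theta_\ell;\theta_x)\ge I(u;\theta_x)\ge I(u;\theta_\ell)\ge\int_\xi^{2\xi}(\eta(\theta_\ell)-t)\frac{c}{t^2}\,dt\ge c\,\frac{\eta(\theta_\ell)}{\xi}\ge c\,\frac{\alpha_x}{\alpha_\ell}.\qquad∎$$

The next lemma describes the misleading configurations that the optimal allocation can barely distinguish from $F$.

**Lemma 2** Consider a sequence of configurations $G$ with leader different from 1. Put $\alpha=\alpha^*(G)$, and suppose that $\sum_x\alpha_xI(\theta_x;\mu_x)\to0$. Along a subsequence, $\ell$ is fixed, $\alpha$ converges, and one of the following holds.

- **Case A.** There is a set $S$ with $1\in S$ and $\ell\notin S$. For $x\in S$, $\theta_x\to a$ and $\alpha_x\to0$. For $x\notin S$, $\theta_x\to\mu_x$ and $\lim\alpha_x>0$. Moreover, $\Gamma^*(G)\ge c$.
- **Case B.** $\theta_\ell\to b$ and $\alpha_\ell\ge c/(1+|\eta(\theta_\ell)|)$.

Under Assumption 1, Case B cannot occur.

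*Proof.* Pass to a subsequence on which $\ell$ is fixed, $\alpha$ converges, and each $\theta_x$ converges in $[a,b]$. If $\lim\alpha_x>0$, then $\theta_x\to\mu_x$. Let $y$ be one such alternative. If $y\neq\ell$, then $h_y\le1$ by (2).

Suppose that $\theta_\ell\to b$. Then $\alpha_\ell\to0$ and $y\ne\ell$, so Lemma 1(iii) gives Case B. Under Assumption 1, that lemma and (13) give $c\le\alpha_\ell(1+I(\theta_\ell;\mu_\ell))\to0$, a contradiction.

Otherwise $\theta_\ell\ge\theta_y$ has a limit in $(a,b)$. Either $\ell=y$ or Lemma 1(iii) applies, so $\lim\alpha_\ell>0$ and $\theta_\ell\to\mu_\ell$. By (2), some fixed $x\ne\ell$ has $h_x\ge1/M$ along a further subsequence. If $\theta_x>\theta_\ell-\delta$ infinitely often, Lemma 1(i) gives $\lim\alpha_x>0$. Then $\theta_x\to\mu_x$, contrary to the choice of $\delta$. So Lemma 1(ii) applies, and $\Gamma^*(G)\ge c$.

By (3), $\alpha_xI(\theta_\ell;\theta_x)\ge c$ for all $x\ne\ell$. Thus $\theta_x\to a$ on $S=\{x:\alpha_x\to0\}$. Finally, $1\in S$ because $\theta_1<\theta_\ell\to\mu_\ell<\mu_1$. ∎

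### 4.3 Upper Bounds for All Procedures

**Lemma 3** Obtain a configuration $G$ from $F$ by giving every alternative in a set $S$ the same distribution $Q$, and suppose that its leader is not 1. Suppose that $\Gamma(\alpha;G)\le(1-\sum_{x\in S}\alpha_x)\bar\Gamma$ for all allocations $\alpha$. Then every $\varepsilon$-efficient procedure satisfies

$$\overline E\le\Big(\varepsilon+1-\frac{\Gamma^*(G)}{\bar\Gamma}\Big)\max_{x\in S}\mathrm{KL}(Q,F_x).\tag{17}$$

For a label-invariant procedure, the maximum may be replaced by the average over $S$.

*Proof.* Efficiency at $G$ gives

$$\limsup_n\frac1n\sum_{x\in S}\mathbb E_GN^n_x\le1-(1-\varepsilon)\frac{\Gamma^*(G)}{\bar\Gamma}\le\varepsilon+1-\frac{\Gamma^*(G)}{\bar\Gamma}.$$

Under label invariance, these expectations are equal. Lemma 1 of Kaufmann et al. (2016) implies that, for any event $D$ determined by the run,

$$\sum_x\mathbb E_G[N_x^n]\,\mathrm{KL}(G_x,F_x)\ge P_G(D)\log\frac1{P_F(D)}-\log2.$$

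Let $D$ be the event that alternative 1 is not selected. Then $P_G(D)\to1$ and $P_F(D)=P_n$. ∎

We first apply the lemma with $1\in S$, $|S|\le M-2$, and $Q$ having mean below $\mu_M$ and rate function $I_Q$. The leader is $\ell=\ell(S)$. Dropping the comparisons with $S$ shows that $\bar\Gamma=\Gamma_S$ is admissible. Define

$$d_S(Q)=\max_{\mu_M\le u\le\mu_\ell}\frac{\Gamma_S-\alpha_SI_\ell(u)}{I_Q(u)}\le\frac{\Gamma_S}{I_Q(\mu_M)}.$$

Give the alternatives outside $S$ their optimal shares in the reduced problem, and give weight $d_S(Q)$ to each member of $S$. By (3), $\alpha_SI_\ell(u)\ge\Gamma_S$ for $u\le\mu_M$. Hence every pairwise rate is at least $\Gamma_S$. After normalizing, $\Gamma^*(G)\ge\Gamma_S/(1+|S|d_S(Q))$, so

$$1-\Gamma^*(G)/\bar\Gamma\le|S|\,d_S(Q).\tag{18}$$

*Proof of Theorem 1(i).* Suppose that $a$ is an atom, and let the mean of $Q$ decrease to $a$. If $|S|\le M-2$, then $d_S(Q)\to0$ by (14).

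If $|S|=M-1$, with $\ell$ the remaining alternative, then $\bar\Gamma=I(a;\mu_\ell)$ is admissible by (3). Give $\ell$ the share $1-\tau$ and divide $\tau$ equally over $S$. By (3) and (14), $\liminf\Gamma^*(G)\ge(1-\tau)I(v;\mu_\ell)$ for all $v\in(a,\mu_\ell)$ and $\tau\in(0,1)$. Hence $\Gamma^*(G)\to\bar\Gamma$. In both cases, Lemma 3 gives $\overline E\le\varepsilon|S|^{-1}\sum_{x\in S}I(a;\mu_x)$.

If $b$ is an atom, take $S=\{2\}$ and let the mean of $Q$ increase to $b$. By (3), $\bar\Gamma=(\sum_{x\ne2}1/I(b;\mu_x))^{-1}$ is admissible. Give alternative 2 the share $\tau$ and each other $x$ the share $(1-\tau)\bar\Gamma/I(b;\mu_x)$. Using (3) with $v$ near $b$ shows that $\Gamma^*(G)\to\bar\Gamma$. Thus $\overline E\le\varepsilon I(b;\mu_2)$. ∎

*Upper bound in Theorem 2.* By (5),

$$I(\theta;\mu_1)+I(\mu_1;\theta)=(\mu_1-\theta)(\eta(\mu_1)-\eta(\theta)).$$

If $a$ is finite, this identity and (14) give $I(\theta;\mu_1)/I(\mu_1;\theta)\to0$, so $\rho(0)=0$. If $\eta$ were bounded below, the identity and the bound $I(\theta;\mu_1)\ge c(\mu_1-\theta)$ for $\theta\le\mu_2$ would give $\rho(0)>0$. So $\eta\to-\infty$ under the hypotheses, and (14) applies.

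Next, $I(\theta;\mu_1)/(1+|\theta|)\to\infty$ as $\theta\downarrow a$. For finite $a$ this holds because there is no atom, and for $a=-\infty$ it follows from (5). By (12),

$$I(\theta;\mu_x)\sim I(\theta;\mu_1)\qquad(\theta\downarrow a).\tag{19}$$

Choose $\theta_\varepsilon$ attaining (11) within a factor $1+o(1)$. Since $\rho(\varepsilon)\to0$, we have $\theta_\varepsilon\to a$. Let $Q$ have mean $\theta_\varepsilon$, and let $S$ attain the minimum in (10). By (14), $|S|d_S(Q)\sim A/I(\mu_1;\theta_\varepsilon)$. Now (17)–(19) give $E^*(\varepsilon)\le(1+o(1))\rho(\varepsilon)$. ∎

*Upper bound in Theorem 3.* Take $S=\{1\}$ and $Q=\mathcal N(\mu_M-1,\sigma^2)$ with $\sigma^2=\varepsilon/\log(1/\varepsilon)$. Then $d_S(Q)\le2\Gamma_S\sigma^2=o(\varepsilon)$, and $\mathrm{KL}(Q,F_1)\sim\frac12\log(1/\varepsilon)$ by (4). Apply (17) and (18). ∎

### 4.4 Matching Lower Bounds for RT

In each theorem, the claimed exponent tends to zero with $\varepsilon$. If the claim for RT failed, Proposition 1 would provide a sequence $\varepsilon\to0$ and estimates $G$ for which $L_\varepsilon(G)$ falls short of the claimed value. The shortfall would be by a fixed factor for the asymptotic claims, and strict for Theorem 1(iii). We rule this out along a subsequence.

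Since $\theta_1\le\max_{x\ne1}\theta_x$, the sum $\sum_x\mathrm{KL}(G_x,F_x)$ is bounded away from zero. As $L_\varepsilon(G)\to0$, the target cannot be uniform. So $G$ is eventually a configuration with leader $\ell\ne1$. Write $\alpha=\alpha^*(G)$. For $\varepsilon\le1/2$,

$$B:=\sum_x\alpha_x\mathrm{KL}(G_x,F_x)\le2ML_\varepsilon(G)\to0.\tag{20}$$

In a one-parameter model, Lemma 2 now applies. In Case A, put $s=|S|$. Eventually $p_\ell>2\varepsilon$, so $q=p$. Also $H\le p_1+\varepsilon\to0$. Hence the whole reserve goes to $S$, that is, $\sum_{x\in S}(H-p_x)^+=\varepsilon$, and $\beta_x<1/M$ on $S$. We claim that

$$\beta_x\ge\frac{\varepsilon+p_x}{s}\quad(x\in S),\qquad\qquad\sum_{x\in S}\frac{\beta_x}{p_x+\varepsilon/s}\ge s.\tag{21}$$

If $p_x\le H$, the first inequality follows from $\varepsilon\le sH-p_x$. If $p_x>H$, it follows from $\varepsilon\le(s-1)H\le(s-1)p_x$.

For the second, put $\beta'_x=p_x+\varepsilon/s$. Either $\beta_x=H$, or $H<\beta_x\le\beta_x'$. Therefore

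$$\sum_{x\in S}\frac{\beta'_x-\beta_x}{\beta_x}\le\frac1H\sum_{x\in S}(\beta'_x-\beta_x)=0.$$

Thus $\sum_S\beta'_x/\beta_x\le s$, and the Cauchy–Schwarz inequality gives $\sum_S\beta_x/\beta'_x\ge s$.

*Proof of Theorem 1(ii) and (iii).* In Case A, (21) gives

$$L_\varepsilon(G)\ge\frac1s\sum_{x\in S}(\varepsilon+p_x)I(\theta_x;\mu_x).$$

Since $I(\theta_x;\mu_x)\to I(a;\mu_x)$, we obtain $\liminf L_\varepsilon(G)/\varepsilon\ge\kappa$. The ratio tends to infinity if $a$ is not an atom. If $a$ is an isolated atom, (3) and (14) give $p_x\ge c/|\eta(\theta_x)|$. By (15), $I(a;\mu_x)-I(\theta_x;\mu_x)=o(p_x)$. Hence $(\varepsilon+p_x)I(\theta_x;\mu_x)\ge\varepsilon I(a;\mu_x)$ eventually, and $L_\varepsilon(G)\ge\kappa\varepsilon$.

In Case B, (7) gives, for $2\varepsilon\le1/M$,

$$L_\varepsilon(G)\ge(\varepsilon+\min\{p_\ell,\varepsilon\})\,I(\theta_\ell;\mu_\ell).$$

Here $I(\theta_\ell;\mu_\ell)\to I(b;\mu_\ell)\ge I(b;\mu_2)\ge\kappa$. Again $\liminf L_\varepsilon(G)/\varepsilon\ge\kappa$, and the ratio tends to infinity if $b$ is not an atom. If $b$ is an isolated atom, the difference $I(b;\mu_\ell)-I(\theta_\ell;\mu_\ell)$ is $o(p_\ell)$ by (15). Multiplied by $\varepsilon$, it is $o(\min\{p_\ell,\varepsilon\})$. Hence $L_\varepsilon(G)\ge\kappa\varepsilon$ eventually.

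Both lower bounds follow, and part (i) supplies the matching upper bound. ∎

*Proof of Theorem 2.* Only Case A can occur. We first show that

$$\liminf\ \alpha_xI(\mu_1;\theta_x)\ge A/s\qquad(x\in S).\tag{22}$$

Suppose that $s\le M-2$, so that $\ell=\ell(S)$. Use $1-\tau$ times the optimal allocation of the reduced problem, and divide $\tau$ equally over $S$. By (3) with $v=\mu_M$, and then letting $\tau\to0$, we get $\liminf\Gamma^*(G)\ge\Gamma_S$. The limit of $\alpha$ is supported outside $S$, so it achieves at least $\Gamma_S$ in the reduced problem. By uniqueness, $\alpha_\ell\to\alpha_S$.

Let $u$ attain the maximum defining $A_S$. For $x\in S$,

$$\alpha_xI(u;\theta_x)\ge\Gamma^*(G)-\alpha_\ell I(u;\theta_\ell)\ge A_S\,r(u)-o(1).$$

With (14) and $A_S\ge A/s$, this proves (22).

If $s=M-1$, give $\ell$ the share $1-\tau$ and divide the rest equally. Then (3) gives $\liminf\Gamma^*(G)\ge I(v;\mu_\ell)$ for every $v\in(a,\mu_\ell)$, so $\Gamma^*(G)\to\infty$. Eventually $\theta_\ell<\mu_1$, and (3) gives $\alpha_xI(\mu_1;\theta_x)\ge\Gamma^*(G)$. Thus (22) holds here too.

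For each $x\in S$, (11), (19) and (22) now give

$$\rho(\varepsilon)\le(1+o(1))\,s\,(p_x+\varepsilon/s)\,I(\theta_x;\mu_x).$$

By the second inequality in (21),

$$L_\varepsilon(G)\ge\sum_{x\in S}\beta_xI(\theta_x;\mu_x)\ge(1-o(1))\frac{\rho(\varepsilon)}s\sum_{x\in S}\frac{\beta_x}{p_x+\varepsilon/s}\ge(1-o(1))\rho(\varepsilon).\qquad∎$$

*Proof of Theorem 3.* Pass to a subsequence on which $\ell$ is fixed and $\alpha$ converges. By (20), $G_y\to F_y$ whenever $\lim\alpha_y>0$, and at least one such $y$ exists. Total balance then gives $\alpha_\ell/\sigma_\ell\ge c$. Along a further subsequence, it also gives $\alpha_x/\sigma_x\ge c$ for some fixed $x\ne\ell$.

We claim that $\sigma_{\min}^2:=\min_y\sigma_y^2\le CB$. Suppose that $\alpha_z\to0$ for some $z\in\{\ell,x\}$. Then $\sigma_z\le C\alpha_z\to0$, so $\mathrm{KL}(G_z,F_z)\to\infty$ and $\sigma_z^2\le C\alpha_z\le CB$.

Otherwise, $G_\ell\to F_\ell$ and $G_x\to F_x$ with positive limiting shares. The true means are distinct, so $\Gamma^*(G)=\Gamma_x\ge c$. Eventually $\theta_1<\theta_\ell<\mu_1$, and (3) and (4) give

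$$\sigma_1^2\le C\alpha_1(\theta_\ell-\theta_1)^2\le C\alpha_1(\mu_1-\theta_1)^2\le CB.$$

This proves the claim.

By (4), $\mathrm{KL}(G_y,F_y)\ge\frac12\log\sigma_y^{-2}-C$. Also $\sigma_y^{-2}\ge w_y\sigma_{\min}^{-2}$ and $\sum_yw_y\log w_y\ge-\log M$. For $\varepsilon\le1/M$, it follows that

$$L_\varepsilon(G)\ge\varepsilon\sum_yw_y\mathrm{KL}(G_y,F_y)\ge\frac\varepsilon2\log\frac1{\sigma_{\min}^2}-C\varepsilon\ge\frac\varepsilon2\log\frac1B-C\varepsilon.$$

Along our sequence, (20) gives $B\le M\varepsilon\log(1/\varepsilon)$. Hence $L_\varepsilon(G)\ge(1-o(1))\frac\varepsilon2\log(1/\varepsilon)$. ∎

## 5 COMPARISON WITH EXISTING PROCEDURES

### 5.1 Mixing with Equal Allocation

Consider any consistent procedure whose allocation converges to $(1-\varepsilon)\alpha^*+\varepsilon/M$ at every configuration. This is the type of target used by the online mixture rule of Li and Wan (2026).

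The hypothesis of Lemma 3, applied to $\alpha^*$, gives $\sum_{x\in S}\alpha^*_x\le1-\Gamma^*(G)/\bar\Gamma$. So for a singleton $S$, such a procedure satisfies (17) with $\varepsilon/M$ in place of $\varepsilon$. In the normal model, take the same $Q$ as before. In the gamma model, take $S=\{1\}$ and $Q$ with mean $\varepsilon/\log(1/\varepsilon)$. In both cases,

$$\overline E\le(1+o(1))\,E_{\rm RT}(\varepsilon)/M\qquad(\varepsilon\to0).$$

With endpoint atoms, the bound is $\frac\varepsilon M\min\{I(a;\mu_1),I(b;\mu_2)\}$. The following examples evaluate these formulas for small $\varepsilon$.

| Instance | Exponent of RT | Exponent of the mixture |
|---|---|---|
| Bernoulli, means $(0.7,0.5,0.2)$ | $\varepsilon\log2$ | at most $\frac13\varepsilon\log2$ |
| Poisson, means $(3,2,1)$ | $2\varepsilon$ | at most $\varepsilon$ |

In the Poisson example, the minimum in (9) is attained at $S=\{1,3\}$. The best and the worst alternative both return almost only zeros, and half of the reserve is spent checking the wrong one.

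### 5.2 The BOLD Algorithm

BOLD evaluates $h_x$ and $\Gamma_x$ with sample means in place of $\theta$ and sample sizes in place of $\alpha$. It samples the leader if $\sum_{x\ne\ell}h_x>1$, and otherwise samples the $x\ne\ell$ with the smallest $\Gamma_x$. If the largest sample mean is tied, it samples the least sampled of the tied alternatives. It selects the alternative with the largest sample mean. Its error can be bounded through the function $\rho$ at $\varepsilon=1/n$.

**Theorem 4** Consider a one-parameter model with no endpoint atoms that satisfies Assumption 1. Start BOLD from a fixed number $n_0\ge1$ of samples per alternative. Then

$$P_n\le C\exp\{-c\,n\rho(1/n)\}.$$

For gamma outputs with shape $k$, also $P_n\ge c\,n^{-kn_0}$ for large $n$.

By Theorem 2, a $0$-efficient procedure in these models can have a positive exponent only if $\rho(0)>0$. In that case, BOLD converges exponentially. For gamma outputs, its error probability lies between two negative powers of $n$.

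*Proof.* Choose disjoint compact intervals $J_x\subset K$ with $\mu_x$ in the interior of $J_x$. Let $\theta_{x,j}$ be the mean of the first $j$ outputs of $x$, and set

$$\omega(\theta)=1+I(\theta;\mu_1)+I(\mu_1;\theta)1_{\{\theta\le\mu_2\}},\qquad Z=\max\Big\{n_0,\ \sup_{x,j:\ \theta_{x,j}\notin J_x}j\,\omega(\theta_{x,j})\Big\}.$$

Call $x$ *settled* if $N_x>Z$. A settled alternative has $\theta_x\in J_x$. An unsettled one has $N_x\omega(\theta_x)\le CZ$. If $\theta_\ell\in K$, then (3) and (13) give $\Gamma_y\le CN_y\omega(\theta_y)$ for all $y\ne\ell$.

Suppose that BOLD samples a settled $x$ while some $z$ is unsettled. This cannot be a tie step, since the other tied alternative would also be settled and the intervals are disjoint. Two cases remain.

- *$x$ is not the leader.* Then $h_x\le1$, so $N_x\le CN_\ell\,\omega(\theta_\ell)$ by Lemma 1(iii) and (13). If $\ell$ is unsettled, $N_x\le CZ$. If $\ell$ is settled, then $N_x\le CN_\ell$, and (3) gives $cN_x\le\Gamma_x\le\Gamma_z\le CZ$.
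- *$x$ is the leader.* Some $y$ has $h_y\ge1/M$, so $N_x\le CN_y\omega(\theta_y)$ by Lemma 1(i) and (ii). If $y$ is unsettled, $N_x\le CZ$. If $y$ is settled, then $y>x$ and $N_x\le CN_y$.

By induction from $x=M$ down to $x=1$, all sample sizes are at most $CZ$ until every alternative is settled. After that time, the selection is correct. An error at time $n$ therefore implies $Z\ge cn$.

For large $n$, this requires some $x$ and $j$ with $\theta=\theta_{x,j}\notin J_x$ and $j\omega(\theta)\ge cn$. Then either $j(1+I(\theta;\mu_1))\ge cn$, or $\theta\le\mu_2$ and $j\ge c(1+nA/I(\mu_1;\theta))$. Since $\rho$ is bounded on $[0,1]$, both cases give $j(1+I(\theta;\mu_1))\ge cn\rho(1/n)$.

Outside $J_x$, (13) gives $I(\theta;\mu_x)\ge c(1+I(\theta;\mu_1))$. Hence $jI(\theta_{x,j};\mu_x)\ge c(j+n\rho(1/n))$. Chernoff's bound, summed over $x$ and $j$, proves the upper bound.

The lower bound adapts the freezing argument of Wu and Zhou (2018). Choose $0<v<v'$ such that, with probability at least $1/2$, all running means of alternatives $2,\dots,M$ stay in $(v,v')$. For gamma outputs, $I(v;\theta)\sim kv/\theta$ as $\theta\to0$. So there is $\tau>0$ such that, for large $n$, $\theta_{1,n_0}\le\tau/n$ implies $n_0I(v;\theta_{1,n_0})>nI(v;v')$. This second event is independent of the first and has probability at least $cn^{-kn_0}$.

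On both events, (3) gives $\Gamma_1\ge N_\ell I(v;\theta_\ell)>\Gamma_y$ for all $y\notin\{1,\ell\}$, as long as alternative 1 has not been resampled. It is therefore neither resampled by time $n$ nor selected. ∎

## 6 CONCLUSION

We have determined how much reliability can be bought by a small departure from the optimal static allocation, in the standard models where exact learning gives exponent zero. The answer is exact for Bernoulli and Poisson outputs among label-invariant procedures. It is sharp to first order for gamma, inverse Gaussian and unknown-variance normal outputs. In each model, one procedure attains it at every instance with distinct means.

These results concern a fixed instance and small $\varepsilon$, and how small $\varepsilon$ must be depends on the instance. They leave open the tradeoff for large $\varepsilon$ and for tied means. It is also open whether the same exponents can be attained without knowing the budget and, as in BOLD, without solving the balance equations.
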